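# A DATA-RATE THEOREM FOR LEARNING MARKOV DECISION PROCESSES WITH ADAPTIVE STATE AGGREGATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov decision process with $s$ states and unknown transition law is to be learnt from a single run. The learner sees only which of $m$ meta-states the chain occupies, but may change the aggregation at every step. Suppose each state has at most $k_+$ successors and $k_-$ predecessors under each action. We prove that aggregation multiplies the minimax length of the run by $s^{\kappa+o(1)}$, where

$$\kappa=\frac{1-\log m/\log k_-}{1+\log m/\log k_+}\quad\text{if } m<\min(k_+,k_-),$$

and $\kappa=0$ otherwise. This holds when the transition graph is known, and also when it is unknown and the required accuracy is high enough.

KEY WORDS: reinforcement learning, state aggregation, communication constraints, sample complexity, expanders.

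## 1 INTRODUCTION

The data-rate theorem says that a known linear plant can be stabilized across a channel when the rate exceeds the entropy of the plant, and cannot when it falls short [13], [15]. One would like a similar law for the rate needed to *learn* to control an unknown plant.

Baras and Borkar [4] brought this issue to reinforcement learning. They treated state aggregation as data compression, replacing $\log_2 s$ bits per step by $\log_2 m$, and proposed to learn the aggregation together with the policy from one run. They did not determine what the compression costs in running time, or how the aggregation is best adapted.

Clustering states by value, as they suggest, does not suffice alone. Take two states, two actions, uniform transitions and cost $g(i,a)=I\{a\ne i\}$. The value function vanishes, but every policy on the resulting single cluster pays $1/2$ per step. (Lemma 3.4 of [4] therefore needs a further hypothesis. We do not use it.)

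We answer both questions for a learner who receives all its observations through the aggregation. Let $R=\log m$ be the rate and $h=\log k$ the branching entropy. For $R<h$, the minimax length of the run is the following power of $s$.

| Restriction on the plant | Exponent of $s$ | $m=2,\ k=4$ |
|---|---|---|
| none | $2$ | $2$ |
| at most $k$ successors | $1+h/(h+R)$ | $5/3$ |
| at most $k$ predecessors | $2-R/h$ | $3/2$ |
| both | $2h/(h+R)$ | $4/3$ |

For $R\ge h$ the last three exponents equal $1$, as under full observation. In the second row, which is the usual sparse model, the exponent drops by more than $1/2$ when the rate reaches the entropy. Below the entropy the state cannot in general be tracked, yet the dynamics can still be exploited to save a power of $s$.

The closest results concern independent samples. There, $m$-ary quantization costs a factor $s/m$ in estimating a distribution [2], [6], and adapting the quantizer does not help [1]. From [2] we borrow the idea of converting many quantized observations into a few exact ones. Under full observation, the number of samples needed per state-action pair is known [3], [14].

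For control over a channel, [8] proves convergence of learning algorithms to near-optimal coding and control policies. The finite-time results of [5], [12] let an estimator see the transitions before compression. Adaptive search for a moving target has been studied on special graphs (see [10]). We know of no earlier result relating the length of the run to the rate and the branching of the plant.

Section 2 gives the model and the theorems. Section 3 constructs the aggregations, and Section 4 builds a learning algorithm on them. Section 5 proves the lower bound. The new ideas are in Sections 3 and 5.

## 2 THE LEARNING PROBLEM

Let $X(n)$ be a controlled Markov chain on $S=\{1,\dots,s\}$, with controls $Z(n)$ in a set $A$ of size $r\ge2$. The transition probabilities $p(i,j,a)$ are unknown. The running cost $g:S\times A\to[0,1]$ and the discount factor $\alpha\in[1/2,1)$ are known. Put $H=1/(1-\alpha)$. Write $V_v$ for the discounted cost of a stationary, possibly randomized, policy $v$, and $V^*$ for the value function. Call $v$ *$\epsilon$-optimal* if $V_v\le V^*+\epsilon$ on $S$.

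At time $n$ the learner chooses a partition $\psi_n:S\to\{1,\dots,m\}$, observes $Y(n)=\psi_n(X(n))$, and chooses $Z(n)$. Its choices may depend on its earlier observations and on its own randomness. The initial state is arbitrary and there are no resets. At the end it outputs a stationary policy on $S$. If $m\ge r$, a deterministic policy is itself an aggregation with one action per meta-state, which is the object sought in [4].

The sensor thus retains nothing about past states beyond what it has transmitted. For a known plant, this form of sensor entails no loss [16], [17] (see also Theorem 2.1 of [8]). For learning it is a real restriction, since a sensor with private memory could store a transition and spell it out later. Our results concern aggregation.

A *graph* is a set of triples $(i,a,j)$. It has *degrees* $(k_+,k_-)$ if, under each action, each state has at most $k_+$ successors and $k_-$ predecessors. We assume that the graph of the plant, formed by the triples with $p(i,j,a)>0$, has these degrees. We say that *the graph is known* if the learner is given a graph with these degrees that contains it.

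We also assume a known integer $\tau\ge s$ that bounds the expected time to reach any state from any other under independent uniform actions. Such a bound exists for every plant satisfying the irreducibility assumption of [4].

Fix $m\ge2$ and $k_+,k_-\in\{2,3,\dots,\infty\}$. Put $\rho_\pm=\log m/\log k_\pm$ and

$$\kappa=\begin{cases}(1-\rho_-)/(1+\rho_+),& m<\min(k_+,k_-),\\ 0,&\text{otherwise.}\end{cases}\tag{2.1}$$

Constants may depend on $m,k_+,k_-$. The term $o(1)$ tends to zero as $s\to\infty$, uniformly in the remaining parameters.

**Theorem 2.1** Let $\epsilon,\delta\in(0,1)$. There is a learner that outputs an $\epsilon$-optimal policy with probability at least $1-\delta$ after at most

$$r\,\tau\, s^{\kappa+o(1)}\Big(\frac{H^3}{\epsilon^2}+\frac{DH^2}{\epsilon}\Big)\log^5\frac{r\tau H}{\epsilon\delta}$$

steps. Here $D=0$ if the graph is known, and $D=r\tau s^4$ otherwise.

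Let $n^*$ be the least number of steps in which some learner outputs an $\epsilon$-optimal policy with probability at least $0.9$, for every plant with at most $s$ states, $r$ actions, degrees $(k_+,k_-)$ and $\tau\le s\log s$.

**Theorem 2.2** If $H\le s$ and $\epsilon\le1/500$, then

$$n^*\ge r\,s^{1+\kappa-o(1)}H^3/\epsilon^2 .$$

This remains true if the graph is known, the costs incurred are observed, and the plant is irreducible under every stationary policy.

**Corollary 2.1** Under the hypotheses of Theorem 2.2, and up to a power of $\log(r/\epsilon)$,

$$n^*=\frac{r\,s^{1+\kappa+o(1)}}{(1-\alpha)^3\epsilon^2}$$

if the graph is known. The same holds for an unknown graph when $\epsilon\le 1/(rs^6)$.

## 3 AGGREGATION ALGORITHMS

Throughout this section, $G$ is a graph with degrees $(k_+,k_-)$ held by the learner. We construct a *probe*, a short sequence of partitions that either fails visibly or identifies the state at a chosen time. It first groups states by where they can go, and then by where they can have come from. Its probability of success must be exactly the same on every path, since otherwise the identified transitions would be a biased sample.

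For the probe, assume $m<k_+$. If $m>k_-$, use only $k_-$ symbols. We may thus assume $m\le k_-$, and the first formula in (2.1) applies.

Call the chosen time $0$, and draw in advance the actions to be used during the probe. Let $E_t(x)$ be the set of states that a path of $G$ with these actions can occupy at time $0$ if it is at $x$ at time $t$. Only the part of the path between these two times is considered. Then $|E_t(x)|\le K_t$, where $K_t=k_+^{|t|}$ for $t<0$ and $K_t=k_-^t$ for $t>0$. Along any path of $G$:

$$\text{the sets } E_t(X(t)) \text{ contain } X(0)\text{ and increase as } t \text{ moves away from } 0.\tag{3.1}$$

Put

$$J=\Big\lfloor\frac{(1-\rho_-)\log s}{\log(mk_+)}\Big\rfloor,\qquad \ell=\Big\lfloor\sqrt{\frac{\log s}{\log k_-}}\Big\rfloor .$$

An *address* is a word $w=w_0w_1\cdots w_\ell$ over $m$ symbols. The block $w_0$ has length $J$ and the other blocks have length $\ell$. There are $M_{-1}=m^{J+\ell^2}$ addresses, of which $M_u=m^{(\ell-u)\ell}$ have prescribed blocks $0,\dots,u$.

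Block $0$ is sent at times $-J,\dots,-1$ and has *check time* $t_0=-J-1$. For $u\ge1$, block $u$ has check time $t_u=1+u(\ell+1)$ and is sent at the $\ell$ preceding times. If $J=0$, then $w_0$ is empty, its check is omitted, and sums and products over $u$ start at $1$.

Define $\beta$ by

$$1/\beta=s+\sum_u M_{u-1}K_{t_u}.$$

Mark each pair (state, address) independently with probability $\beta$. For a prefix $w$, let $B_w$ be the set of states marked with some address extending $w$. Also draw independent uniform variables $U_u\in[0,1]$ and a fair bit $\chi$.

Suppose that block $u$ is due and the earlier blocks received form the prefix $w$. Call a block $z$ a *candidate* at $(t,x)$ if $B_{wz}$ meets $E_t(x)$. Given a function $F:S\times A\times S\to\{0,1\}$, the partitions are as follows. The last three have two cells, "pass" and "fail".

(a) At a sending time $t$, if there is exactly one candidate at $(t,x)$, then $x$ goes to the cell named by the symbol of that candidate due at time $t$. Otherwise it goes to cell $1$.

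(b) At time $t_u$, the state $x$ passes if there is exactly one candidate for block $u$ at $(t_u,x)$ and
$$U_u\le(1-\beta)^{(M_{u-1}-M_u)(K_{t_u}-|E_{t_u}(x)|)} .$$

(c) At time $0$, the state $x$ passes if $x\in B_{w_0}$.

(d) At time $1$, the state $x$ passes if $B_{w_0}\cap E_1(x)$ is a singleton $\{i\}$ and $F(i,Z(0),x)=\chi$.

The probe *succeeds* if every test is passed and $B_w$ is a singleton for the full address $w$ received. It then returns the element of $B_w$ and the bit $\chi$. It occupies $W=O(\log s)$ consecutive times.

**Lemma 3.1** There is a number $\eta\ge s^{-\kappa-o(1)}$, depending only on $s,m,k_+,k_-$, such that on every path of $G$ the probe succeeds with probability exactly $\eta$. When it succeeds, it returns $X(0)$ and $F(X(0),Z(0),X(1))$.

**Proof** Fix the path and write $E^u=E_{t_u}(X(t_u))$. For an address $w$, let $\Omega_w$ be the event that:

1. $B_w=\{X(0)\}$;
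2. for each $u$, no state of $E^u$ is marked with an address that first differs from $w$ in block $u$;
3. the inequalities in (b) hold along the path;
4. $\chi=F(X(0),Z(0),X(1))$.

We claim that the probe succeeds with address $w$ if and only if $\Omega_w$ occurs.

Suppose $\Omega_w$ occurs. By (3.1) and induction on $u$, the block $w_u$ is the only candidate at the check time and at each sending time of block $u$. So $w$ is received and tests (b), (c) are passed. Any $i\in B_{w_0}\cap E_1(X(1))$ lies in $E^u$ for every $u\ge1$. By condition 2, an address that begins with $w_0$ and marks $i$ must equal $w$. Hence $i=X(0)$, and test (d) is passed.

Conversely, suppose the probe succeeds with address $w$. By (c), $X(0)\in B_{w_0}$. If $J>0$, it follows that $w_0$ is a candidate at time $t_0$, and by (b) it is the only one.

Assume inductively that $X(0)\in B_{w_0\cdots w_{u-1}}$. Then $X(0)\in B_{w_0\cdots w_{u-1}z}$ for some $z$. By (3.1) and the check at $t_u$, this $z$ is the only candidate at $t_u$ and throughout the sending of block $u$. So $z=w_u$. This proves condition 2 and shows that $X(0)\in B_w$, which gives condition 1. Tests (b) and (d) give conditions 3 and 4. The claim follows, and with it the correctness of the output.

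Exactly $M_{u-1}-M_u$ addresses first differ from $w$ in block $u$. The requirements in conditions 1 and 2 concern disjoint sets of marks. Multiplying the probabilities of the four conditions, the terms $|E^u|$ cancel:

$$P(\Omega_w)=\tfrac12\,\beta(1-\beta)^{s-1}\prod_u(1-\beta)^{(M_{u-1}-M_u)K_{t_u}}\ \ge\ \tfrac12\beta(1-\beta)^{1/\beta}\ \ge\ \beta/8 .$$

This depends neither on the path nor on $w$. The events $\Omega_w$ are disjoint, so $\eta=M_{-1}P(\Omega_w)\ge M_{-1}\beta/8$.

It remains to estimate this quantity. If $J>0$, then

$$M_{-1}K_{t_0}=k_+(mk_+)^Jm^{\ell^2}\le k_+s^{1-\rho_-}s^{\rho_-}=k_+s.$$

For $1\le u\le\ell$, the inequality $m\le k_-$ gives $M_{u-1}K_{t_u}\le k_-^{\ell^2+2\ell+1}\le s\,k_-^{2\ell+1}$. Thus $1/\beta=s^{1+o(1)}$. Finally,

$$\frac{\log M_{-1}}{\log s}=\rho_-+(1-\rho_-)\frac{\rho_+}{1+\rho_+}-o(1)=1-\kappa-o(1).\qquad\blacksquare$$

We now allow any $m$. Given functions $f_{ia}:S\to[0,1]$, put

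$$\bar f(i,a)=\sum_jp(i,j,a)f_{ia}(j).$$

A *report* consists of at most one bit for each pair $(i,a)$. Call it *$\theta$-exact* if, conditionally on the past, each pair receives a bit with probability at least $\theta$, and the bit, given that it is received, has mean $\bar f(i,a)$.

**Lemma 3.2** There are $\theta\ge s^{-\kappa-o(1)}/r$ and a procedure, lasting $n_0=O(\tau)$ steps under independent uniform actions, with the following property. Its report can be coupled with a $\theta$-exact report so that the two agree whenever the path during these steps lies in $G$.

**Proof** Draw independent uniform thresholds $U'(t)\in[0,1]$. Define the bit of time $t$ as $I\{f_{X(t)Z(t)}(X(t+1))\ge U'(t)\}$.

Suppose $m\ge k_+$. Take $n_0=8\tau+2$. Use the partition $\{1\},S\setminus\{1\}$ until state $1$ is seen. From then on, put the $G$-successors of the current state and action in different cells. On a path of $G$, this determines all later states. Report for $(i,a)$ the bit of its first occurrence from the visit to state $1$ onwards. The same rule applied to the true states is $1/(2r)$-exact, by Markov's inequality and the strong Markov property.

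Suppose $m<k_+$. Take $n_0=2\tau+2W+1$. Choose a uniform residue modulo $W$, and aim independent probes at all times in $[W,W+2\tau]$ with that residue. In each, let $F$ be the bit of its time. Report for $(i,a)$ the first bit returned for that pair.

For the coupled report, replace any probe during which the path leaves $G$ by an independent trial that returns the true values with probability $\eta$. By Lemma 3.1, the successes are now independent of the states, actions and thresholds. Given the residue and the successes, the first successful time with $(X(t),Z(t))=(i,a)$ is a stopping time. Its bit therefore has mean $\bar f(i,a)$.

State $i$ is visited in $[W,W+2\tau]$ with probability at least $1/2$. At its first such visit, the action is $a$ with probability $1/r$, and a probe is aimed there and succeeds with probability $\eta/W$. So $\theta=\eta/(2rW)$ will do. $\blacksquare$

## 4 CONVERGENCE ANALYSIS

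We first turn reports into estimates, learning the graph along the way if necessary. Put $\Lambda=C_0\log(r\tau H/(\epsilon\delta))$, with $C_0$ a large constant. Divide the run into *stretches* of $n_0$ steps.

If the graph is known, use it as $G$ and apply Lemma 3.2 in every stretch. Otherwise start with $G$ empty and toss a fair coin before each stretch. On heads, apply Lemma 3.2. On tails, choose a time $t$ in the stretch and states $i,j$ uniformly. Test whether $X(t)=i$ and $X(t+1)=j$, and if so add $(i,Z(t),j)$ to $G$. Then $G$ is always a subgraph of the graph of the plant, so it has the required degrees.

Call a stretch *bad* if its path leaves the current $G$. The path does not depend on the coin or on $t,i,j$. Hence each bad stretch adds a new triple with conditional probability at least $1/(2n_0s^2)$. There are at most $rs^2$ triples. By the Chernoff bound, except with probability $e^{-\Lambda}$, the entire run has at most

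$$b=\lceil16n_0s^2(rs^2+\Lambda)\rceil$$

bad stretches. Set $b=0$ if the graph is known. In both cases $b=O(D\Lambda)$. Put $\Lambda'=\Lambda+b$.

A *batch of size* $N\ge\Lambda$ consists of $\lceil16N/\theta\rceil$ stretches with the same functions $f_{ia}$, which may depend on earlier batches. Let $\hat f(i,a)$ be the average of the first $N$ bits reported for $(i,a)$, counting missing bits as zero. Define

$$\mathrm{err}(x)=\sqrt{2x\Lambda/N}+\Lambda'/N .$$

**Lemma 4.1** Apart from the exceptional event above, and an event of probability $3e^{-\Lambda}$ for each batch and each pair $(i,a)$, the learner can compute $f^-\le\bar f(i,a)\le f^+$ with $|f^\pm-\bar f(i,a)|\le6\,\mathrm{err}(\bar f(i,a))$.

**Proof** The successive bits for $(i,a)$ in the exact reports are independent with mean $\bar f$. Their number dominates a binomial variable with mean at least $8N$, so it is at least $N$ except with probability $e^{-\Lambda}$. A bad stretch inserts, deletes or changes at most one bit, and so changes the sum of the first $N$ bits by at most one. Bernstein's inequality now gives $|\hat f-\bar f|\le\mathrm{err}(\bar f)$, except with further probability $2e^{-\Lambda}$.

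Let $f^-$ and $f^+$ be the least and greatest $x\in[0,1]$ with $|\hat f-x|\le\mathrm{err}(x)$. Every such $x$ satisfies

$$|x-\bar f|\le2\,\mathrm{err}(\bar f)+\sqrt{2|x-\bar f|\Lambda/N}.$$

Hence $|x-\bar f|\le4\,\mathrm{err}(\bar f)+2\Lambda/N\le 6\,\mathrm{err}(\bar f)$. $\blacksquare$

We feed these estimates to the monotone, variance-reduced value iteration of [14]. Means are estimated from single bits by splitting the range at several scales, as in one-bit mean estimation [9]. Here the clustering principle of [4] has its place, for every bit is a threshold in the range of an approximate value function or of its increment.

Write $PV(i,a)=\sum_jp(i,j,a)V(j)$, and let $\sigma_V(i,a)$ be the corresponding standard deviation. Let $T_vV=g_v+\alpha P_vV$ be the dynamic programming operator of a policy $v$.

**Lemma 4.2** Let $u\ge\epsilon$. Suppose that $0\le V_0\le H$, $V_0\ge T_{v_0}V_0$ and $V_0\le V^*+u$. Using $O(H)$ batches of total size $O(\Lambda^4H^3/\epsilon^2+\Lambda^2bH^2/\epsilon)$, and provided the conclusion of Lemma 4.1 holds for them, the learner obtains $(V,v)$ satisfying the same three conditions with $u/2$ in place of $u$.

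**Proof** Let $N=\lceil C_1(\Lambda^3H^3/\epsilon^2+\Lambda\Lambda'H^2/\epsilon)\rceil$, with $C_1$ large. A batch of size $N$ with $f_{ia}=V_0/H$ gives $c(i,a)\in[0,H]$ with $|c-PV_0|\le1$. For $0\le x\le H$,

$$x=\min(x,1)+\sum_{l\ge0:\ 2^l<H}\min\big((x-2^l)_+,\,2^l\big).$$

Apply this to the positive and negative parts of $V_0(\cdot)-c(i,a)$. Estimate each term, divided by its cap ($1$ or $2^l$), from a batch of size $N$. By Chebyshev's inequality, the $l$-th normalized term has mean at most $(\sigma_{V_0}^2+1)/4^l$. Use $f^+$ for the positive part and $f^-$ for the negative part. This gives a function $Q$ on $S\times A$ with

$$0\le Q-PV_0\le C\Lambda\Big[(\sigma_{V_0}+1)\sqrt{\Lambda/N}+H\Lambda'/N\Big].\tag{4.1}$$

Now iterate for $t=1,\dots,\lceil3H\rceil$. A batch of size $O(\Lambda H^2+\Lambda'H)$ with $f_{ia}=(V_0-V_{t-1})/u$ gives $L_t=uf^-$ satisfying

$$0\le P(V_0-V_{t-1})-L_t\le u/(8H).$$

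Set

$$V_t(i)=\min\Big\{V_{t-1}(i),\ \min_a\big[g+\alpha(Q-L_t)\big](i,a)\Big\}.$$

Where the value strictly decreases, let $v_t(i)$ be a minimizing action. Elsewhere let $v_t(i)=v_{t-1}(i)$.

Since $Q-L_t\ge PV_{t-1}\ge PV_t$, induction gives $V_t\ge T_{v_t}V_t$. Hence $V^*\le V_{v_t}\le V_t\le V_0$. In particular, the functions $f_{ia}$ just used do take values in $[0,1]$.

Let $P_*$ be the transition matrix of an optimal deterministic policy, and evaluate functions of $(i,a)$ at its actions. Then

$$V_t-V^*\le\alpha P_*(V_{t-1}-V^*)+(Q-PV_0)+u/(8H).\tag{4.2}$$

We recall the variance estimate of [3]. Since $\alpha P_*V^*=V^*-g$,

$$\alpha^2\sigma_{V^*}^2\le\alpha P_*(V^*)^2-(V^*)^2+2H .$$

Thus $(I-\alpha P_*)^{-1}\sigma_{V^*}^2\le8H^2$. The Cauchy–Schwarz inequality then gives $(I-\alpha P_*)^{-1}\sigma_{V^*}\le3H^{3/2}$.

Also $\sigma_{V_0}\le\sigma_{V^*}+u$. Iterating (4.2) and using (4.1), the last iterate $V$ satisfies

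$$V-V^*\le e^{-3}u+\frac u8+C\Lambda\Big[(H^{3/2}+Hu)\sqrt{\Lambda/N}+H^2\Lambda'/N\Big]\le\frac u2$$

for $C_1$ large. Adding up the batch sizes gives the stated total. $\blacksquare$

**Proof of Theorem 2.1** Start with $V_0\equiv H$, any policy, and $u=H$. Apply Lemma 4.2 until $u\le\epsilon$, which takes $O(\Lambda)$ applications. The final pair satisfies $V_v\le V\le V^*+\epsilon$. For $C_0$ large, the exceptional events have total probability at most $\delta$. The batches have total size $O(\Lambda^5(H^3/\epsilon^2+DH^2/\epsilon))$, and a batch of size $N$ lasts $O(\tau N/\theta)$ steps. $\blacksquare$

## 5 LOWER BOUNDS

We construct a chain that hides its position at one time from every adaptive sequence of partitions, and then place the unknown parameters there. The proof follows the $L^q$ norms of the observer's likelihood functions. Observations increase these norms and expansion decreases them, with the balance occurring at $q=1+1/\rho_+$. For $L^q$ mixing on expanders in the absence of observations, compare [11].

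Norms are taken with respect to the uniform probability measure. For nonnegative $f_1,\dots,f_M$ and $q\ge1$, Hölder's inequality gives

$$\sum_z\|f_z\|_q\le M^{1-1/q}\Big(\sum_z\|f_z\|_q^q\Big)^{1/q}\le M^{1-1/q}\Big\|\sum_zf_z\Big\|_q.\tag{5.1}$$

**Lemma 5.1** Let $K\ge3$ and let $K'$ divide $K$. There is $c>0$ such that for every $n$ there is a bipartite multigraph, with $n$ left vertices of degree $K$ and $nK/K'$ right vertices of degree $K'$, having the following property. For $f\ge0$ on the left vertices, let $\mathcal Af(y)$ be the average of $f$ over the edges at $y$. Then for all $q\ge1$,

$$\|\mathcal Af\|_q\le\Big[(K')^{-(1-1/q)}+(2/K)^{1/q}\Big]\|f\|_q+\|f\|_1/c .$$

**Proof** The first step is the usual random construction of an expander (see [7]). Match the half-edges uniformly at random. Expose one by one the edges of a left set of size $j\le n/2$. Each reaches an already reached vertex with conditional probability at most $2K'j/n$. So the probability that some set of size $j$ has fewer than $(K-2)j$ neighbours is at most

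$$(en/j)^j\,2^{Kj}\,(2K'j/n)^{2j}=\big(4e\,2^K(K')^2j/n\big)^j .$$

With $c=1/(16e\,2^K(K')^2)$, this is at most $4^{-j}$ for $j\le cn$. These bounds sum to less than one. We may therefore fix a multigraph in which every left set of size $j\le cn$ has at least $(K-2)j$ neighbours.

The set $U=\{f>\|f\|_1/c\}$ has at most $cn$ elements. Its complement contributes at most $\|f\|_1/c$ to $\mathcal Af$, pointwise. By Hall's theorem, we can select $K-2$ edges at each vertex of $U$ so that all selected edges have distinct right ends.

Let $f_1$ be the contribution of the selected edges to $\mathcal Af$, and $f_2$ that of the two remaining edges at each vertex of $U$. Then

$$\|f_1\|_q^q\le\frac{K'}{nK}\cdot\frac{K}{(K')^q}\sum_xf(x)^q=(K')^{1-q}\|f\|_q^q .$$

By Jensen's inequality,

$$\|f_2\|_q^q\le\frac{K'}{nK}\cdot\frac{2}{K'}\sum_xf(x)^q=\frac2K\|f\|_q^q .$$

The triangle inequality completes the proof. $\blacksquare$

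A *network* is an uncontrolled Markov chain that moves cyclically through $T$ layers, the first of which is a single *root*. One passage is a *round*. One layer consists of $N$ *sites*, each visited with probability $1/N$. Each site has a single successor, its *exit*, and different sites have different exits.

The *leak* of a network is

$$\gamma=\max\ \sum_y\max_iP(\text{site}=i,\ \text{observations}=y).$$

The outer maximum is over deterministic observers using adaptive $m$-cell partitions throughout one round. Thus $\gamma$ is the best probability of guessing the site when the round is over.

**Lemma 5.2** For every $\xi>0$ there is $C$ such that, for all large $N_0$, there is a network with degrees $(k_+,k_-)$ satisfying

$$N_0/C\le N\le N_0,\qquad T\le C\log N_0,\qquad\gamma\le CN^{-\kappa+\xi},$$

in which every node is visited in a round with probability at least $1/(CN)$.

**Proof** After the exits, merge nodes in groups of at most $k_-$ at each step until the root is reached. The observations from the site to the end of the round then take at most $m^2N^{\rho_-}$ values. It remains to lead from the root to the sites.

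If $\kappa=0$, use a binary tree with $N=N_0$ leaves at equal depth, weighted so that the leaves are equally likely. The bound $\gamma\le1$ suffices.

If $\kappa>0$ and $k_+=\infty$, jump from the root to one of $N=N_0$ sites uniformly. Then $\gamma\le m^2N^{\rho_--1}=m^2N^{-\kappa}$.

Now suppose that $k_+<\infty$ and $m<d:=\min(k_+,k_-)$. Choose $q$ with

$$1<q<1+1/\rho_+,\qquad(1-\rho_-)(1-1/q)\ge\kappa-\xi .$$

For an integer $L$, put $K'=d^L$ and $K=K'\lfloor k_+^L/K'\rfloor$, so that $k_+^L/2\le K\le k_+^L$. Since $m<d$ and $m^{q-1}<k_+$, we can fix $L$ so large that

$$m^{L(1-1/q)}\Big[(K')^{-(1-1/q)}+(2/K)^{1/q}\Big]\le\frac12 .\tag{5.2}$$

Form levels $j=0,\dots,J$, with $\nu_j=\nu_0(K/K')^j$ vertices in level $j$. If $K=K'$, take $\nu_0=N_0$ and $J=\lceil\log_2N_0\rceil$. Otherwise take $\nu_0=1$ and $J$ maximal with $\nu_J\le N_0$. Put $N=\nu_J$.

Join consecutive levels by the multigraphs of Lemma 5.1. Give each vertex of level $0$ one incoming edge, and reach these edges uniformly from the root by a binary tree. Give each vertex of level $J$ one outgoing edge. These last edges are the sites. The random walk along the edges is uniformly distributed on each level.

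To meet the degree bounds, replace each vertex by a passage of $L$ steps. Label its incoming edges by distinct words of length $L$ over $d$ letters, and its outgoing edges by distinct words of length $L$ over $k_+$ letters. A walk that enters by the word $z$ and leaves by the word $z'$ is, after $t$ steps, at the node

$$(\text{vertex},\ z_{t+1}\cdots z_L,\ z'_1\cdots z'_t).$$

For $t=0$ and $t=L$, these nodes are identified with the edges. Each step forgets one letter of $z$ and draws the next letter of $z'$ from its conditional law. The result is a Markov chain with degrees $(k_+,d)$. Each node is visited with probability at least $1/(NKK')$, and $T=O(\log N_0)$.

Fix an observer. For a word $y$ of observations made before the chain reaches an edge into level $j$, define

$$f_y(x)=P(y\mid\text{the vertex at level } j\text{ is }x),\qquad\Phi_j=\sum_y\|f_y\|_q .$$

We have $\sum_y\|f_y\|_1=1$, and hence $\Phi_0\le\nu_0\le2^J$.

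Given the vertex at level $j$, the next vertex is independent of $y$. So the likelihood of $y$, as a function of the vertex at level $j+1$, is $\mathcal Af_y$. The next $L$ observations split this function into at most $m^L$ nonnegative parts. By (5.1), Lemma 5.1 and (5.2),

$$\Phi_{j+1}\le\Phi_j/2+m^L/c .$$

Thus $\Phi_J\le1+2m^L/c$.

The remaining observations of the round take at most $m^{L+2}N^{\rho_-}$ values. On $N$ points we have $\max f\le N^{1/q}\|f\|_q$. One more application of (5.1) therefore gives

$$\gamma\le N^{1/q-1}\big(m^{L+2}N^{\rho_-}\big)^{1-1/q}\,\Phi_J\le CN^{-(1-\rho_-)(1-1/q)}.\qquad\blacksquare$$

**Proof of Theorem 2.2** Fix $\xi>0$ and take the network of Lemma 5.2 with $N_0=\lfloor s/\log^2s\rfloor$. Put

$$\zeta=(1-\alpha^T)/4,\qquad\Delta=500\,\zeta\epsilon/H\le\zeta/2 .$$

Note that $T/(T+H)\le4\zeta\le T/H$.

*The plants.* Take two copies of the network. The cost is $0$ in copy $0$ and $1$ in copy $1$. From site $i$ the chain moves to the exit of $i$, either in the same copy or in the other one. For $\omega\in(A\cup\{0\})^N$, where $0\notin A$, the probability of switching under action $a$ is

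$$\zeta-\Delta I\{a=\omega_i\}\ \text{ in copy }0,\qquad\zeta\ \text{ in copy }1 .$$

Actions have no other effect. These plants share one graph, with degrees $(k_+,k_-)$, and are irreducible under every stationary policy. For large $s$ they have at most $2CNT\le s$ states.

To bound $\tau$, fix a target node. A round that starts in the target's copy visits it with probability at least $1/(2CN)$, and switches copy with probability at most $\zeta$. Returning from the other copy takes at most $2/\zeta$ rounds on average. The expected hitting time is thus $O(TN+T/\zeta)=O(TN+H)$, which is below $s\log s$ for large $s$.

*Good policies determine most of $\omega$.* From an exit, the first switch occurs after $jT$ steps with probability at most $\zeta$, for each $j\ge1$. Since $H\zeta/(1-\alpha^T)=H/4$, we have $V^*\le H/4$ at the exits of copy $0$ and $V^*\ge3H/4$ at those of copy $1$. Hence, at a site $i$ of copy $0$ with $\omega_i\ne0$, any action $a\ne\omega_i$ satisfies

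$$(g+\alpha PV^*)(i,a)-V^*(i)\ge\alpha\Delta H/2\ge\Delta H/4 .$$

Let $v(a|i)$ be the probability that a policy $v$ gives to $a$ at site $i$ of copy $0$. Put

$$\varphi=\frac1N\sum_{i:\ \omega_i\ne0}\big(1-v(\omega_i|i)\big).$$

Start from a uniform site of copy $0$. At time $jT$ the chain is at any given site of that copy with probability at least $(1-\zeta)^j/N$. Summing the discounted excesses above, the average of $V_v-V^*$ over these sites is at least

$$\frac{\varphi\Delta H}{4(1-\alpha^T(1-\zeta))}\ge\frac{\varphi\Delta H}{20\zeta}=25\varphi\epsilon .$$

An $\epsilon$-optimal policy therefore has $\varphi\le1/25$. A learner that succeeds with probability $0.9$ must have

$$E_\omega\varphi\le0.14\quad\text{for every }\omega.\tag{5.3}$$

*Information per round.* We use a form of Assouad's method (compare [1]). Start at the root of copy $0$, and tell the learner the current copy at all times, which reveals the costs. If it runs for $n$ steps, let it complete $n'=\lceil n/T\rceil$ rounds. Include its internal randomness in the history.

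Rounds that start in copy $1$ do not depend on $\omega$. Consider a round that starts in copy $0$, given the history. The learner sees a word $y$ and the indicator $z$ of a switch. Its action at the site is a function $a(y)$. The probability of $(y,z)$ is

$$\sum_jw_j(y,z)\lambda_j(y,z),$$

where $\lambda_j(y,1)=1-\lambda_j(y,0)=\zeta-\Delta I\{a(y)=\omega_j\}$. Here $w_j(y,z)$ is the probability of site $j$ and word $y$ when the outcome of the switch is forced to be $z$. It does not depend on $\omega$. We have $\lambda_j\ge\zeta/2$, and $\sum_y\max_jw_j(y,z)\le\gamma$ for each $z$.

Let $\omega^{i,a}$ denote $\omega$ with its $i$-th coordinate replaced by $a$. Relative entropy is at most the $\chi^2$ divergence. So the relative entropy of this round under $\omega^{i,0}$ with respect to $\omega^{i,a}$ is at most

$$d_{ia}=\frac{2\Delta^2}{\zeta}\sum_{y,z}I\{a(y)=a\}\frac{w_i(y,z)^2}{\sum_jw_j(y,z)} .$$

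This is a function of the history alone. Since $\sum_iw_i^2\le(\max_iw_i)\sum_iw_i$,

$$\sum_{i}\sum_{a\in A}d_{ia}\le4\Delta^2\gamma/\zeta .\tag{5.4}$$

*Averaging.* Let the coordinates of $\omega$ be independent, each equal to $0$ with probability $1/2$ and otherwise uniform on $A$. The law of the history under $\omega^{i,0}$, averaged over $\omega$, is its law conditional on $\omega_i=0$. It is therefore at most twice the unconditional law. The chain rule and (5.4) give

$$\bar d:=\frac1{Nr}\sum_{i}\sum_{a\in A}E\,\mathrm{KL}\big(P_{\omega^{i,0}}\,\|\,P_{\omega^{i,a}}\big)\le\frac{8n'\Delta^2\gamma}{\zeta Nr}.$$

Suppose $\bar d\le1/50$. By Pinsker's and Jensen's inequalities, the average over $\omega,i,a$ of $E_{\omega^{i,a}}v(a|i)$ is at most $1/r+\sqrt{\bar d/2}\le0.6$. Then $E\varphi\ge\frac12(1-0.6)=0.2$, contradicting (5.3).

Hence $\bar d>1/50$. Substituting for $\Delta$ and using $\zeta\le T/(4H)$, we obtain

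$$n\ge(n'-1)T\ge c'\,\frac{rNH^3}{\gamma\,\epsilon^2}-T$$

with an absolute constant $c'>0$. By Lemma 5.2, this is at least $rs^{1+\kappa-2\xi}H^3/\epsilon^2$ for large $s$. Since $\xi$ was arbitrary, the theorem follows. $\blacksquare$

The two factors of $\kappa$ have separate meanings. A state with few predecessors is forgotten slowly, so later observations can still describe it. This gives the factor $1-\rho_-$. A state with few successors partly determines its future, so earlier observations can describe the state that is to come. This gives the factor $1/(1+\rho_+)$. Theorem 2.2 shows that no way of adapting the aggregation gains a further power of $s$. For an unknown graph at moderate accuracy, the second term of Theorem 2.1 can dominate, and we leave the exponent in that regime open.
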